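# Counterfactual Deficits: A One-Object Test for Offline Control of Many Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally factored model can predict transitions at combinations of objects that never occur in its data. Value functions do not factor, so it is less clear where, and at what cost, a policy can generalize. We characterize this for offline reinforcement learning with known returns, finitely many actions and non-adaptively chosen inputs. The $k$ object mechanisms range independently over arbitrary totally bounded classes.

Each object has a *counterfactual deficit* at each state-action pair, computed from its own class and the training inputs. For fixed horizon, action count and accuracy, we show that (1) total deficit $\Delta$ at a pair forces regret $\Omega(\min\{\Delta,1\}^2)$ on some task, and (2) $O(\log k)$ blocks of data, each with total deficit at most $c/\log k$ on a region, suffice to compete with every policy that stays in that region.

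The test gives rates that are sharp up to logarithms. With known masks, $d$ parents per object, $\beta$-Hölder mechanisms and covered parent marginals, control takes $\tilde\Theta(k^{d/2\beta})$ transitions, while an accurate model takes $\Omega(k^{1+d/2\beta})$. In a binary example, hiding each object's parent raises the cost from $O(\log k)$ to $\tilde\Theta(k)$. In another example $O(\log k)$ transitions suffice, but planning in any reward-agnostic model needs $\Omega(\sqrt k)$. Our results are statistical, and the learner is not computationally efficient.

## 1 Introduction

An agent in a world of many objects must act in states that it has never seen. Counterfactual data augmentation addresses this by recombining what has been observed about individual causal mechanisms [1, 2]. Pitis et al. [2] support the approach with a theorem about models: given a known mask and enough samples of each parent configuration, a tabular factored model is accurate in total variation. They then ask whether values and policies generalize in the same way, and point out that values can entangle all of the objects.

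Model accuracy gives a sufficient condition, but a demanding one. Squared Hellinger errors add over objects, so a typical mechanism must be learned to squared error about $1/k$. This leaves open what control itself requires. The question matters most for continuous mechanisms, which are the ones used in practice, and for structure that is only partly known.

We show that the answer can be computed one object at a time. For each object, we ask whether two priors over its mechanism can be much easier to tell apart from one counterfactual transition than from the training data. The excess is that object's deficit. The sum of the deficits governs control, even when the return depends on all objects in an arbitrary way. For convex classes with bounded densities, the deficit behaves like a squared bias. Biases accumulate across objects, while each object may keep a variance of order one.

Our main contributions are:

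**A.** We prove that a small total deficit is necessary and sufficient for offline control in the setting of Section 2.1 (Theorems 1 and 2). For fixed horizon, action count and accuracy, the two directions differ by a factor $O(\log k)$ in sample size and a factor $O(\log k)$ in the deficit threshold.

**B.** We determine the exponent of $k$ in the sample complexity for smooth mechanisms, for analytic mechanisms queried outside their training range, and for a binary class with unknown parents (Theorem 3).

**C.** We give an example in which planning in a model fitted without the reward needs exponentially more data than control does (Proposition 2).

## 2 Preliminaries

### 2.1 Background

**Factored Dynamics.** The state is $s=(s^1,\dots,s^k)\in\mathcal S=\prod_i\mathcal Y_i$, where each $\mathcal Y_i$ is standard Borel. The action set $\mathcal A$ is finite, and we write $x=(s,a)$. Object $i$ has an unknown *mechanism* $f_i\in\mathcal F_i$, a Markov kernel from $\mathcal S\times\mathcal A$ to $\mathcal Y_i$. The next state has law
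$$P_f(x)=\bigotimes_{i=1}^k f_i(x),\qquad f\in\mathcal F=\prod_{i=1}^k\mathcal F_i .$$

The class $\mathcal F_i$ encodes whatever is known about masks, parents and smoothness. We assume only that it is totally bounded under $\sup_x\mathrm{TV}$, which is automatic for finite spaces. Locally factored models whose mechanisms are parameterized separately for each object are included, with known or unknown masks.

**Tasks.** An episode lasts at most $H$ steps. At any step the agent may instead *stop*, which causes no transition. A task consists of an initial distribution and a known return $R\in[0,1]$, a measurable function of the episode. Normalized sums of rewards are a special case. Policies may depend on the history, and $J_f(\pi)$ is the expected return.

For measurable $K\subseteq\mathcal S\times\mathcal A$, let $\Pi_K$ be the set of policies that only stop or use pairs in $K$. Any policy can be made to stop just before it leaves $K$, and this costs at most its probability of leaving.

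**Data and Regret.** A *design* is a list $D=(x_1,\dots,x_N)$. The learner receives an independent draw from each $P_f(x_j)$ and outputs a policy $\hat\pi$. We study
$$\mathrm{Reg}(D,K)=\sup_{\text{tasks}}\ \inf_{\text{learners}}\ \sup_{f\in\mathcal F}\ \mathbb E\Big[\sup_{\pi\in\Pi_K}J_f(\pi)-J_f(\hat\pi)\Big].$$
The set $K$ need not contain any training input.

### 2.2 Related Work

**RL with Factored Dynamics.** Sample complexity bounds for factored MDPs go back to Kearns and Koller [3]. Recent bounds for generative models [4, 5] concern tabular mechanisms with known scopes and additive rewards. Uehara and Sun [6] treat general model classes offline by controlling the total variation error of the model. Theorem 3 shows that such accuracy can cost a factor of $k$ more than control, up to logarithms. We know of no earlier characterization for general mechanism classes. Our planner uses fresh data for each backup, as in empirical dynamic programming [7], and a standard change of measure to the uniform policy [8].

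**Functional Estimation.** Donoho and Liu [9] characterize the estimation of linear functionals by a modulus of continuity, and Proposition 1 uses their duality idea. The closest work to ours is that of Polyanskiy and Wu [10], who use a modulus over priors to characterize the estimation of *additive* functionals of many parameters. The expectation of a value function is generally not additive. The offset form of our deficit resembles the decision-estimation coefficient [11].

**Comparison of Channels.** Our upper bound builds on the "less noisy" order of Körner and Marton [12], its $\chi^2$ characterization [13] and its tensorization [14]. The necessary condition for control gives this order only up to a multiplicative constant, and in that form it does not tensorize. Lemma 3 removes the constant using logarithmically many blocks.

## 3 Generalization Properties of Values and Policies

### 3.1 Sample Complexity of Control

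**Notation.** Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. For a finitely supported prior $\mu$ on $\mathcal F_i$, write
$$\mu[x]=\sum_g\mu(g)\,g(x),\qquad \mu[D]=\sum_g\mu(g)\bigotimes_{j}g(x_j).$$
These are the laws of the object's next value at $x$ and of its training data. For $\lambda\ge1$, the *counterfactual deficit* of object $i$ is
$$\Delta^i_\lambda(D,x)=\sup_{\mu,\nu}\Big\{h^2(\mu[x],\nu[x])-\lambda\,h^2(\mu[D],\nu[D])\Big\}\in[0,1].$$
The total deficit is $\Delta_\lambda=\sum_i\Delta^i_\lambda$. It does not depend on the task or on the observed outcomes.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\epsilon\in(0,1)$, $\lambda\ge1$ and $\ell=\log(ekH/\epsilon)$, and let*
$$\tau=\frac{c\,\epsilon^2}{H^2\ell},\qquad L=\left\lceil\frac{C\lambda\,\ell\,H^4\log(2|\mathcal A|/\epsilon)}{\epsilon^2}\right\rceil.$$
*For each object $i$, split $D$ into disjoint blocks $D^i_1,\dots,D^i_L$. If*
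$$\sum_{i=1}^k\Delta^i_\lambda(D^i_l,x)\le\tau\qquad\text{for all }l\le L\text{ and }x\in K,$$
*then $\mathrm{Reg}(D,K)\le\epsilon$.*

*Sketch of Proof.* Consider any bit that is correlated with the mechanisms. We show that $O(\lambda\ell)$ blocks of one object's data reveal nearly as much about it as that object's next value at $x$. This remains true after conditioning on other objects, so we can replace next values by data one object at a time. It follows that every Bellman backup at $x$ can be estimated. See Appendix A. ∎

**Theorem 2.** *For every design $D$, horizon $H\ge1$, set $K$ and pair $x\in K$,*
$$\mathrm{Reg}(D,K)\ge\tfrac1{512}\min\{\Delta_8(D,x),\tfrac12\}^2 .$$

*Sketch of Proof.* Products of the priors that witness the deficits are easier to distinguish at $x$ than from the data. We turn the best test at $x$ into a return. See Appendix B. ∎

Apply Theorem 1 with $\lambda=8$ to $L$ copies of one design, and combine it with Theorem 2. This gives:

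**Corollary 1.** *Let $N^*(\epsilon)$ be the least size of a design with $\mathrm{Reg}(D,K)\le\epsilon$. Let $n^*(u)$ be the least size of a design with $\Delta_8(D,x)\le u$ on $K$. For $\epsilon<1/2048$,*
$$n^*(23\sqrt\epsilon)\ \le\ N^*(\epsilon)\ \le\ L\cdot n^*(\tau).$$
*For fixed $H$, $|\mathcal A|$ and $\epsilon$, we have $L=O(\log k)$ and $\tau=\Omega(1/\log k)$.*

To connect this with [2], suppose the mask is known and a block contains an input with the same local mechanism and parent values as $x$. Then $\mu[x]$ is a marginal of the law of that block, and the object's deficit is zero. Recombining observed parent configurations is therefore one way to pass the test.

**Remark 3.1.** The factor $\log k$ in $L$ is necessary. Suppose each object outputs a hidden sign at $x$, and each training transition reveals that sign with probability $1/2$. One transition gives $\Delta_2=0$. A task that pays for the parity of the signs requires all of them, and hence $\Omega(\log k)$ transitions.

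### 3.2 The Deficit of a Convex Class

Call $\mathcal F_i$ *regular* if it is convex and every $g(x)$, $g\in\mathcal F_i$, has a density in $[1/2,2]$ with respect to one probability measure. Let $\|\cdot\|$ be the corresponding $L^2$ norm, and set
$$\Gamma^i_t(D,x)=\sup_{u\in\mathcal F_i-\mathcal F_i}\Big\{\|u(x)\|^2-t\sum_j\|u(x_j)\|^2\Big\}.$$

**Proposition 1.** *For a regular class, $\Delta^i_\lambda\ge\Gamma^i_{4\lambda}/16$ and $\Delta^i_{8t+9}\le\Gamma^i_t/2$ for all $\lambda\ge1$ and $t\ge0$.*

The proof, in Appendix C, constructs linear estimators with squared bias at most $\Gamma^i_t$ and variance at most $2t$. Theorem 1 asks for squared biases that sum to $\tau$. The variances enter only through $\lambda$ and are not summed over objects.

## 4 Planning from Counterfactual Tests

The learner behind Theorem 1 has three steps.

**Step 1.** Assign separate blocks of data to each time step.

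**Step 2.** Working backward in time, let $\phi$ be the estimated next value. For $x\in K$, estimate its mean $P_f(x)\phi$ by testing $\{f:P_f(x)\phi\le\theta\}$ against $\{f:P_f(x)\phi\ge\theta+\eta\}$ on a grid of thresholds $\theta$ with spacing $\eta$.

**Step 3.** Act greedily among stopping and the actions allowed by $K$.

Step 2 uses the task. Model-based augmentation usually fits its transition model without the reward, and this can be costly.

**Proposition 2.** *For $k\ge256$ there are classes with ternary objects and two actions, "probe" and "act", with the following properties when the design consists of $N$ probes.*

1. *For fixed $H$ and $\epsilon$, $N=O(\log k)$ gives $\mathrm{Reg}(D,\mathcal S\times\mathcal A)\le\epsilon$.*
2. *Let $N\le\sqrt k/300$, and take any possibly randomized map from the data to a transition kernel. For some $f$ and some one-step task, a policy that is optimal in that kernel has regret at least $7/16$ with probability at least $1/2$.*

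The kernel may be an ensemble, a posterior predictive or the empirical law of an augmented dataset. The construction, in Appendix E, uses the classical gap between less noisy and degraded channels [12].

## 5 Examples

We now draw the inputs i.i.d. from a distribution $\rho$ and include them in the expectation that defines regret. We take $K=\mathcal S\times\mathcal A$.

**(a) Smooth Mechanisms with Known Masks.** Let $\mathcal Y_i=[0,1]$. For each object, a known mask partitions $\mathcal S\times\mathcal A$ into regimes. Each regime has $d$ known parents $z\in[0,1]^d$ and its own unknown density $g(y\mid z)\in[1/2,2]$, with $\beta$-Hölder norm at most $2$ in $(y,z)$. The restriction of $\rho$ to each regime has a parent marginal with density in $[\kappa,1/\kappa]$ on $[0,1]^d$. We assume nothing further about the joint law.

**(b) Extrapolation Beyond the Parent Marginals.** Fix $1<r_1<r_2$, and let $z_1=(r_1+r_1^{-1})/2$ and $\mathcal Y_i=[-z_1,z_1]$. Each object has one known parent $z$. Its next value has density $1+g(z)\,\mathrm{sign}(y)$ relative to the uniform law. Here $g=\sum_q c_qT_q$ is an unknown Chebyshev series with $\sum_q|c_q|r_2^q\le1/2$. Under $\rho$, each parent is uniform on the smaller interval $[-1,1]$. Put $\alpha=\log r_1/\log(r_2/r_1)$.

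**(c, d) Known and Unknown Parents.** Let $\mathcal Y_i=\{\pm1\}$, with states uniform under $\rho$. The next value of object $i$ has mean $\theta_is^{j(i)}$, where $|\theta_i|\le1/2$ is unknown. The parent $j(i)\in[k]$ is known in (c) and unknown in (d).

In (b)–(d), each action has its own mechanism, and $\rho$ draws the action uniformly and independently of the state.

**Theorem 3.** *Fix $H$, $|\mathcal A|$, $\epsilon<1/512$ and the class parameters, and let $k\to\infty$. The middle column below gives the number of transitions needed for regret $\epsilon$. The last column bounds the number needed to estimate $P_f(x)$, at a worst-case $x$, within total variation $1/4$ with probability $1/2$. Tildes hide powers of $\log k$.*

| Mechanisms | Control | Accurate model |
|---|---|---|
| (a) Smooth, known masks | $\tilde\Theta(k^{d/2\beta})$ | $\Omega(k^{1+d/2\beta})$ |
| (b) Analytic, extrapolated | $\tilde\Theta(k^{\alpha})$ | $\Omega(k^{1+\alpha})$ |
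| (c) Binary, known parent | $O(\log k)$ | $\Omega(k)$ |
| (d) Binary, unknown parent | $\tilde\Theta(k)$ | $\Omega(k)$ |

The proof is in Appendix D. When $\beta>d/2$, row (a) needs fewer transitions than there are objects, although the mechanisms are nonparametric and share no parameters.

**Remark 5.1.** Row (d) shows that the priors in the deficit cannot be restricted to point masses. With high probability, $O(\log k)$ random inputs contain every pattern of every two variables under every action. The point-mass deficit is then zero, yet control needs $\Omega(k)$ transitions.

## 6 Conclusion

For independently varying mechanisms, a sum of one-object quantities determines where offline control is possible, up to the factors in Corollary 1. This condition can be much weaker than model accuracy.

Future work might (1) find efficient learners for particular classes and rewards, (2) treat adaptively collected data, (3) sharpen the dependence on $H$, $\epsilon$ and $\log|\mathcal A|$, the last of which matters when every object has its own action, and (4) find the corresponding necessary condition under shared parameters or local rewards. Theorem 1 still applies in case (4), but Theorem 2 uses product priors and a return that may involve all objects.

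## A Proof of Theorem 1

Logarithms are natural. We use the standard inequalities $h^2\le\mathrm{TV}\le\sqrt2\,h$ and $h^2\le\chi^2/2$. For product measures whose factors are at squared distances $h_i^2$,
$$1-e^{-\sum_ih_i^2}\le h^2\le\sum_ih_i^2.\tag{1}$$
The Le Cam divergence $\mathrm{LC}(P,Q)=\int\frac{(p-q)^2}{2(p+q)}$ satisfies
$$h^2\le\mathrm{LC}\le2h^2.\tag{2}$$

We also use the following classical result.

**Lemma 1** (Le Cam and Birgé; see [15]). *For $r=1,\dots,n$, let $\mathcal P_r$ and $\mathcal Q_r$ be finite sets of laws whose convex hulls are at squared Hellinger distance at least $b$. There is a test between the products $\bigotimes_rP_r$, $P_r\in\mathcal P_r$, and the products $\bigotimes_rQ_r$, $Q_r\in\mathcal Q_r$, whose error probability under each of them is at most $e^{-nb}$.*

In Lemmas 2–4 the classes are finite. Put $\sigma(u)=4u\log(e/u)$, with $\sigma(0)=0$. This function is increasing and concave on $[0,1]$.

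**Lemma 2.** *Let $U\in\{0,1\}$ and $g\in\mathcal F_i$ have any joint law. Given $(U,g)$, draw $Y$ from $g(x)$, and draw the data $Z$ from $g$ on a block $B$. Then*
$$I(U;Y)\le2\lambda I(U;Z)+\sigma\big(\Delta^i_\lambda(B,x)\big).$$

*Proof.* Write $\Delta=\Delta^i_\lambda(B,x)$ and $a=\Pr(U=1)$. We may assume $0<a<1$. Let $\mu_0,\mu_1$ be the conditional laws of $g$ given $U$, and put $\mu_t=(1-t)\mu_0+t\mu_1$.

For $O\in\{Y,Z\}$, let $p_t$ be the density of $O$ under $\mu_t$, and define $F_O(t)=\int(p_1-p_0)^2/p_t$. The second derivative of $t\mapsto p_t\log p_t$ is $(p_1-p_0)^2/p_t$. Hence
$$I(U;O)=\int_0^1G(t)F_O(t)\,dt,\qquad G(t)=\min(t,a)\,\big(1-\max(t,a)\big).$$

Let $w=\min(t,1-t)$, so that $G(t)\le w$. Direct substitution gives $\mathrm{LC}(p_{t+w},p_{t-w})=w^2F_O(t)$. Apply the definition of the deficit to the priors $\mu_{t\pm w}$. By (2),
$$F_Y(t)\le2\lambda F_Z(t)+2\Delta/w^2 .$$
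Also $|p_1-p_0|\le p_t/w$, so $F_Y(t)\le2/w$. Therefore
$$I(U;Y)-2\lambda I(U;Z)\le\int_0^12\min\{\Delta/w,1\}\,dt\le4\int_0^1\min\{\Delta/w,1\}\,dw=\sigma(\Delta).\qquad∎$$

**Lemma 3.** *Let $U\in\{0,1\}$ and $f\in\mathcal F$ have any joint law, and let $x\in K$. Given $(U,f)$, independently draw $Y\sim P_f(x)$ and the data $Z$ from $m$ block indices. Under the hypothesis of Theorem 1,*
$$I(U;Y)\le I(U;Z)+ke^{-m/2\lambda}+4\tau\log(ek/\tau).$$

*Proof.* Number these block indices $1,\dots,m$.

*One object.* Let $Y^i$ be the next value of object $i$, and let $Z^i=(Z^i_1,\dots,Z^i_m)$ be its data. Put
$$d_l=I(U;Y^i)-I(U;Z^i_{\le l}),\qquad\sigma_{il}=\sigma\big(\Delta^i_\lambda(D^i_l,x)\big).$$
Conditioning on $Z^i_{<l}$ changes the joint law of $(U,f_i)$. It does not change how $Y^i$ and $Z^i_l$ are drawn from $f_i$. The chain rule and Lemma 2 therefore give
$$d_{l-1}\le I(U;Y^i\mid Z^i_{<l})\le2\lambda I(U;Z^i_l\mid Z^i_{<l})+\sigma_{il}=2\lambda(d_{l-1}-d_l)+\sigma_{il}.$$
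Thus $d_l\le(1-\frac1{2\lambda})d_{l-1}+\frac{\sigma_{il}}{2\lambda}$. Since $d_0\le\log2<1$,
$$I(U;Y^i)-I(U;Z^i)\le\xi_i:=e^{-m/2\lambda}+\sum_{l}w_l\sigma_{il},\tag{3}$$
where the weights $w_l=\frac1{2\lambda}(1-\frac1{2\lambda})^{m-l}$ sum to at most one. This holds for every joint law of $(U,f_i)$.

*All objects.* Let $W_i=(Z^1,\dots,Z^{i-1},Y^{i+1},\dots,Y^k)$. Given $(U,f,W_i)$, the law of $(Y^i,Z^i)$ depends only on $f_i$. So (3) applies conditionally on $W_i$, and
$$I(U;W_i,Y^i)-I(U;W_i,Z^i)\le\xi_i .$$
The left sides telescope to $I(U;Y)-I(U;Z)$. By concavity, $\sum_i\sigma_{il}\le k\sigma(\tau/k)=4\tau\log(ek/\tau)$ for every $l$. Summing the $\xi_i$ proves the claim. ∎

**Lemma 4.** *Under the hypothesis of Theorem 1, let $\eta\in(0,1)$ satisfy*
$$ke^{-m/2\lambda}+4\tau\log(ek/\tau)\le\eta^2/4.\tag{4}$$
*From $nm$ block indices one can compute estimates $\hat p(x,\phi)\in[0,1]$ such that, for each $f\in\mathcal F$, $x\in K$ and measurable $\phi:\mathcal S\to[0,1]$,*
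$$\Pr{}_f\big(|\hat p(x,\phi)-P_f(x)\phi|>\eta\big)\le\zeta:=(3/\eta)\,e^{-n\eta^2/8}.$$

*Proof.* Form $n$ groups of $m$ indices. Given $f$, their data are independent. For a threshold $\theta$, define
$$\mathcal F^-=\{f:P_f(x)\phi\le\theta\},\qquad\mathcal F^+=\{f:P_f(x)\phi\ge\theta+\eta\}.$$
If either set is empty, a constant test between them makes no error.

Otherwise take any priors on the two sets, and let a fair bit $U$ choose between them. The two laws of $Y\sim P_f(x)$ are at total variation distance at least $\eta$. Pinsker's inequality gives $I(U;Y)\ge\eta^2/2$. By Lemma 3, the data $Z$ of any group satisfy $I(U;Z)\ge\eta^2/4$.

For a fair bit, $\mathrm{KL}\le\chi^2$ bounds the information by the Le Cam divergence between the two conditional laws. By (2), these laws have $h^2\ge\eta^2/8$. The priors were arbitrary, so Lemma 1 gives a test between $\mathcal F^-$ and $\mathcal F^+$ with error at most $e^{-n\eta^2/8}$.

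Run these tests at $\theta=0,\eta,\dots,\lceil1/\eta\rceil\eta$. Output the first threshold whose test selects $\mathcal F^-$, clipped to $[0,1]$. The error is at most $\eta$ provided every test with $f\in\mathcal F^-\cup\mathcal F^+$ is correct. There are at most $3/\eta$ tests, which gives the bound.

Each test can be chosen to depend on $(x,\phi)$ only through the pair $(\mathcal F^-,\mathcal F^+)$. There are finitely many such pairs, so $\hat p$ is a measurable function of the data and the vector $(P_f(x)\phi)_{f\in\mathcal F}$. ∎

*Proof of Theorem 1.* First suppose the classes are finite. Set $\eta=\epsilon/(4H)$ and $m=\lceil2\lambda\log(8k/\eta^2)\rceil$. For small enough $c$, both terms on the left of (4) are at most $\eta^2/8$. Choose $n$ so that
$$\zeta\le\frac{\epsilon}{8H(|\mathcal A|+1)^H}.$$
Then $m=O(\lambda\ell)$, and $n=O(H^3\epsilon^{-2}\log(2|\mathcal A|/\epsilon))$ suffices. For large enough $C$ we have $Hnm\le L$, so each time step can have its own $nm$ block indices.

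Let $o_t$ be a history ending in state $s_t$. Set $\hat V_H=R$. For $t<H$ and $x=(s_t,a)\in K$, use the data of step $t$ to define
$$\hat Q_t(o_t,a)=\hat p\big(x,\hat V_{t+1}(o_t,a,\cdot)\big).$$
Give stopping its known return. Let $\hat V_t$ be the maximum over these choices, and let $\hat\pi\in\Pi_K$ be greedy.

Define the backup error
$$e_t(o_t,a)=\hat Q_t(o_t,a)-P_f(x)\hat V_{t+1}(o_t,a,\cdot),$$
and set it to zero outside $K$ and once the agent stops. The function $\hat V_{t+1}$ is independent of the data of step $t$. Hence $\Pr(|e_t(o_t,a)|>\eta)\le\zeta$ for each fixed $(o_t,a)$.

For every $\pi\in\Pi_K$, telescoping gives
$$\mathbb E_{s_0}\hat V_0(s_0)\ge J_f(\pi)+\mathbb E^\pi\sum_te_t,$$
with equality for $\hat\pi$. The episode law of any policy is at most $(|\mathcal A|+1)^H$ times that of the policy that chooses uniformly among all actions and stopping. So, for every dataset,
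$$\sup_{\pi\in\Pi_K}J_f(\pi)-J_f(\hat\pi)\le2H\eta+2(|\mathcal A|+1)^H\,\mathbb E^{\mathrm{unif}}\sum_t\mathbf 1\{|e_t|>\eta\}.$$
The uniform policy's episode is independent of the data. By Fubini's theorem, the expected regret is at most $\epsilon/2+\epsilon/4$.

For general classes, run this learner on finite $\xi$-nets contained in the $\mathcal F_i$. Passing to a subclass cannot increase a deficit. Replacing $f$ by its nearest net point moves the data law by at most $kN\xi$ in total variation, and moves every policy's value by at most $kH\xi$. Take $\xi$ with $k(N+2H)\xi\le\epsilon/4$. ∎

## B Proof of Theorem 2

**Lemma 5.** *Let $M,M'$ be finitely supported priors on $\mathcal F$. Let $P,P'$ be the resulting laws of the next state at $x=(s,a)\in K$, and let $E,E'$ be the resulting laws of the data. The design may be fixed or random. Then there is a task on which every learner has worst-case expected regret at least*
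$$\tfrac1{32}\big(h^2(P,P')-2h^2(E,E')\big)_+^2 .$$

*Proof.* Let $v=h^2(P,P')-2h^2(E,E')$, and assume $v>0$. Write
$$B_t(P,P')=\int\min\{tp,(1-t)p'\}$$
for the Bayes error of testing with prior weights $t$ and $1-t$. Since $\int_0^1\min\{tp,(1-t)p'\}\,dt=\frac{pp'}{2(p+p')}$, we have the standard identity $\mathrm{LC}=1-4\int_0^1B_t\,dt$. By (2), some $t$ satisfies
$$B_t(E,E')-B_t(P,P')\ge v/4 .$$

Choose an indicator $\phi$ with $B_t(P,P')=tP\phi+(1-t)P'(1-\phi)$. Draw $f$ from $tM+(1-t)M'$. Let $p_f=P_f(x)\phi$, and let $\bar p$ be its posterior mean given the data. Using $\bar p$ as a randomized test gives
$$B_t(E,E')\le B_t(P,P')+\mathbb E|p_f-\bar p| .$$
Thus $\mathbb E(p_f-\bar p)^2\ge v^2/16$.

Consider the task that starts at $s$. It returns $\phi(s_1)$ if the first action is $a$, returns $\theta$ if the agent stops at once, and returns zero otherwise. Every learner has Bayes regret at least
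$$\mathbb E\max(p_f,\theta)-\mathbb E\max(\bar p,\theta).$$
Since $\int_0^1\max(p,\theta)\,d\theta=(1+p^2)/2$, the average of this quantity over $\theta\in[0,1]$ is $\frac12\mathbb E(p_f-\bar p)^2\ge v^2/32$. Some $\theta$ attains at least the average. ∎

*Proof of Theorem 2.* Fix $\xi>0$. For each $i$, choose priors whose squared distances, $a_i$ at $x$ and $b_i$ on $D$, satisfy
$$a_i-8b_i\ge\max\{\Delta^i_8-\xi,0\}.$$
There is a set $T\subseteq[k]$ with
$$\min\{\Delta_8-k\xi,\tfrac12\}\le a_T:=\sum_{i\in T}a_i\le1 .$$
Indeed, if some $a_i\ge1/2$, take that index alone. Otherwise add indices until the sum reaches $1/2$ or none remain.

Let $M,M'$ be the products of the chosen priors over $T$, with common fixed mechanisms elsewhere. By (1),
$$h^2(P,P')\ge1-e^{-a_T}\ge a_T/2,\qquad h^2(E,E')\le a_T/8.$$
Lemma 5 gives regret at least $a_T^2/512$. Let $\xi\to0$. ∎

## C Proof of Proposition 1

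For densities in $[1/2,2]$,
$$\|p-q\|^2/16\le h^2(p,q)\le\|p-q\|^2/4.\tag{5}$$
The first claim follows from (1) and (5) by taking point-mass priors.

For the second, write $\Gamma=\Gamma^i_t\le9/4$. Fix priors $\mu,\nu$, and let $u$ be the difference of their mean mechanisms. By convexity, $u\in\mathcal U:=\mathcal F_i-\mathcal F_i$. We may assume $u(x)\ne0$, and we put $\phi=u(x)/\|u(x)\|$.

By the definition of $\Gamma$, every $v\in\mathcal U$ satisfies
$$\min_{\psi:\ \sum_j\|\psi_j\|^2\le t}\Big\{\langle\phi,v(x)\rangle-\sum_j\langle\psi_j,v(x_j)\rangle\Big\}\le\sqrt\Gamma .$$
The expression in braces is affine in each argument and weakly continuous in $\psi$. The ball is weakly compact, and $\mathcal U$ is convex. By the minimax theorem, one $\psi$ works for all $v$. Since $\mathcal U=-\mathcal U$, the bound also holds in absolute value.

Let $W=\sum_j\psi_j(Y_j)$, where $Y_j$ is the object's observed outcome at $x_j$. Under each mechanism, $W$ has variance at most $2t$. Its means under any two mechanisms differ by at most $3/2+\sqrt\Gamma\le3$. So some constant $w_0$ satisfies $\mathbb E(W-w_0)^2\le2t+9/4$ under every mechanism, and hence under every mixture.

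Let $p,q$ be the densities of $\mu[D],\nu[D]$. By Cauchy–Schwarz,
$$|\mathbb E_\mu W-\mathbb E_\nu W|^2\le\int(\sqrt p-\sqrt q)^2\int(W-w_0)^2(\sqrt p+\sqrt q)^2\le(16t+18)\,h^2(p,q).$$
Taking $v=u$ above gives $\|u(x)\|\le\sqrt\Gamma+|\mathbb E_\mu W-\mathbb E_\nu W|$. Square this and use (5) to obtain
$$h^2(\mu[x],\nu[x])\le\Gamma/2+(8t+9)\,h^2(\mu[D],\nu[D]).\qquad∎$$

## D Proof of Theorem 3

Constants in this appendix may depend on all fixed parameters.

### D.1 Upper Bounds

We apply Theorem 1 with accuracy $\epsilon/2$, conditionally on the inputs. It suffices for its hypothesis to hold with probability $1-\epsilon/2$. In each case we bound $\Gamma$ and use Proposition 1.

**(a)** Partition $[0,1]^d$ into cells of side $\delta$. Each object has at most $1/\kappa$ regimes. Take blocks of size $O(\delta^{-d}\log(kL/\delta))$. By a union bound, with the required probability every block hits every cell, for every object and regime.

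On polynomials of degree at most $\beta$, the supremum of the gradient over the unit cube is bounded by a constant times the supremum norm. By rescaling, there is a constant $b$ with the following property. On any cube formed from $b^d$ cells, the supremum of such a polynomial's absolute value is at most twice its maximum over the design points in that cube.

Take such a cube containing the parent value $z$ of $x$. Apply the property to the Taylor polynomial of $u(y\mid\cdot)$ at $z$, where $u\in\mathcal F_i-\mathcal F_i$. This gives
$$|u(y\mid z)|\le2\max_j|u(y\mid z_j)|+O(\delta^\beta),$$
where $j$ ranges over the block's inputs in the regime of $x$. Squaring and integrating in $y$ gives $\Gamma^i_8=O(\delta^{2\beta})$.

Take $\lambda=73$, and let $\delta^{2\beta}$ be a small multiple of $\tau/k$. The total sample size is $\tilde O(k^{d/2\beta})$.

**(b)** Let $u$ be the difference of two admissible series, and let $p$ be its truncation at degree $q$. Then $|u-p|\le r_2^{-q}$ on $[-1,1]$, and $|u-p|\le(r_1/r_2)^q$ on $\mathcal Y_i$.

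Take blocks of size $O(q^2\log(qkL))$. With the required probability, for each block, object and action, the observed parents come within $1/(2q^2)$ of every point of $[-1,1]$. Markov's inequality $\|p'\|_\infty\le q^2\|p\|_\infty$ on $[-1,1]$ then gives $\|p\|_\infty\le2\max_j|p(z_j)|$. Chebyshev's extremal inequality gives $|p(z)|\le r_1^q\|p\|_\infty$ on $\mathcal Y_i$. Hence
$$|u(z)|\le2r_1^q\max_j|u(z_j)|+3(r_1/r_2)^q .$$
So $\Gamma^i_t\le18(r_1/r_2)^{2q}$ for $t=8r_1^{2q}$.

Take the least $q$ with $9k(r_1/r_2)^{2q}\le\tau$. Then $q=O(\log k)$ and $\lambda=8t+9=O((k/\tau)^\alpha)$. The total sample size is $\tilde O(k^\alpha)$.

**(c)** For a fixed action, $\|u(s,a)\|$ does not depend on $s$. A block with one transition per action therefore has $\Gamma^i_1=0$. With the required probability, $O(\log k)$ transitions supply $L$ such blocks.

**(d)** Enlarge the class to the regular class of means $\langle w,s\rangle$ with $\|w\|_1\le1/2$. This cannot decrease the deficit. For a large enough constant $C'$, a list of $C'k$ uniform sign vectors satisfies $\sum_js_js_j^\top\succeq kI$ with probability at least $1-2e^{-k}$ [17, Theorem 4.6.1]. In that event, for every $w$ and $s$,
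$$\langle w,s\rangle^2\le k\|w\|_2^2\le\sum_j\langle w,s_j\rangle^2 .$$
A block with such a list for each action has $\Gamma^i_1=0$. So $O(k\log k)$ transitions suffice.

### D.2 Lower Bounds

**Lemma 6.** *Let $k\ge32$. Suppose each object has two mechanisms with densities in $[1/2,2]$ whose difference $u_i$ satisfies $\|u_i(x)\|^2\ge128/k$ and $\mathbb E_{x'\sim\rho}\|u_i(x')\|^2\le b$. Then regret below $1/512$ requires $N>1/(2kb)$. Estimating $P_f(x)$ as in Theorem 3 requires $N=\Omega(1/b)$.*

*Proof.* Compare the model in which every object uses its first mechanism with the model in which every object uses its second. By (1) and (5), $h^2(P,P')\ge1/2$. Conditioning on the inputs gives $h^2(E,E')\le Nkb/4$. If $N\le1/(2kb)$, Lemma 5 gives regret at least $1/512$.

For estimation, the Varshamov–Gilbert bound [16] supplies at least $2^{k/8}$ combinations of these mechanisms, any two differing in at least $k/8$ objects. Their laws at $x$ are at total variation distance at least $1-e^{-1}>1/2$. An estimate within $1/4$ therefore identifies the combination. Their data laws have pairwise KL divergence at most $2Nkb$. Fano's inequality gives $2Nkb+\log2\ge(k/16)\log2$. ∎

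In (b)–(d) below, each object uses the same mechanism for every action.

**(a)** Fix any $x$, and let $z_0$ be an object's parent value there. In the regime of $x$, compare the density $1$ with
$$1+c_1\delta^\beta\chi\big((z-z_0)/\delta\big)\cos(2\pi y).$$
Here $\chi$ is smooth and compactly supported with $\chi(0)=1$, and $c_1$ is small enough for the density to lie in the class. Let $\delta^{2\beta}$ be a large multiple of $1/k$. Lemma 6 applies with $b=O(\delta^{2\beta+d})=O(k^{-1-d/2\beta})$.

**(b)** Compare $g=0$ with $g=T_q/(2r_2^q)$ at the state whose coordinates all equal $z_1$. Since $T_q(z_1)\ge r_1^q/2$, we have $\|u_i(x)\|^2\ge(r_1/r_2)^{2q}/16$. Take the largest $q$ for which this bound is at least $128/k$. Lemma 6 applies with $b=r_2^{-2q}/4=O(k^{-1-\alpha})$.

**(c, d)** Comparing $\theta_i=0$ with $\theta_i=\sqrt{128/k}$ in Lemma 6 gives both model bounds.

For control in (d), put $\theta=4/\sqrt k$. Under $M$, every $\theta_i$ equals $\theta$, and the parents are independent and uniform. Under $M'$, every $\theta_i$ is zero. At the all-ones state, (1) and (5) give $h^2(P,P')\ge1-e^{-1}>1/2$.

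Given the input states $s_1,\dots,s_N$, both data laws are products over objects. For one object, their $\chi^2$ divergence is
$$\frac1{k^2}\sum_{j,j'}\prod_{n=1}^N\big(1+\theta^2s_n^js_n^{j'}\big)-1 .$$
Its expectation over the inputs is $((1+\theta^2)^N-1)/k$. Hence
$$h^2(E,E')\le\tfrac12\big(e^{16N/k}-1\big)\le\tfrac18\qquad\text{for }N\le k/80.$$
Lemma 5 gives regret at least $1/512$. ∎

## E Proof of Proposition 2

Let $\mathcal Y_i=\{-1,0,1\}$ and $\theta=8/\sqrt k\le1/2$. Object $i$ has an unknown sign $v_i$. Under "probe", it outputs $v_i$ with probability $\theta^2$ and zero otherwise. Under "act", it outputs a sign with mean $\theta v_i$.

**Part 1.** Take priors that give $v_i=1$ probabilities $p$ and $p'$. Under "act", (5) bounds their squared Hellinger distance by $\theta^2(p-p')^2$. For one probe, the squared distance is
$$\theta^2h^2\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)\ge\theta^2(p-p')^2/2 .$$
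A block of one probe therefore has $\Delta_2=0$ everywhere, and Theorem 1 applies.

**Part 2.** Consider the one-step task in which stopping returns $1/2$, probing returns zero, and acting returns
$$\phi_v(y)=\mathbf 1\Big\{\sum_iv_iy^i\ge4\sqrt k\Big\}.$$
Under the true dynamics, the sum has mean $8\sqrt k$ and variance at most $k$. By Chebyshev's inequality, acting is worth at least $15/16$.

Draw $v$ uniformly, fit the kernel, and draw $\hat y$ from its law $\hat P$ under "act". The expected number of signs revealed by the probes is at most $64N$. Given the data and $\hat y$, the other signs remain independent and uniform. Apply Markov's inequality to the revealed count at level $\sqrt k$, and Hoeffding's inequality to the remaining sum at level $3\sqrt k$. This gives
$$\mathbb E\,\hat P\phi_v\le64N/\sqrt k+e^{-9/2}\le1/4 .$$
So for some $v$, we have $\hat P\phi_v<1/2$ with probability at least $1/2$. On that event, a policy that is optimal in the fitted kernel stops, and its regret is at least $7/16$. ∎
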